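# Limits of Low-Degree Learning of AC⁰ Functions under Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

The low-degree method of Furst, Jackson, and Smith is analyzed, at constant error, on mixtures of $m$ product distributions, each of which gives every variable probability at least $1/\beta$ of taking either value. For $\beta\le n$, a mixture of only $O(\log^3\beta)$ components can force approximating degree $\sqrt\beta/\mathrm{polylog}\,\beta$, even for an OR. This is optimal up to polylogarithmic factors: degree $\sqrt\beta\,\mathrm{polylog}\,n$ suffices for every AC⁰ function, even with quasi-polynomially many components. When $\beta$ is unrestricted, the worst-case degree is polylogarithmic exactly when $m=O(\log\log n)$, and is $n^{o(1)}$ exactly when $m=o(\log^2n)$.

## 1 INTRODUCTION

Furst, Jackson, and Smith [FJS91] carried the learning algorithm of Linial, Mansour, and Nisan [LMN93] from the uniform distribution to product distributions. Their Dropoff Lemma approximates an AC⁰ function by a polynomial of degree $(\beta\log n)^{O(1)}$, where $1/\beta$ is the least probability with which a variable takes either value. For dependent inputs they proposed a variant: orthonormalize the low-degree monomials, estimate the projection of the target on their span, and output its sign. They asked for which distributions this works, and whether it works for those sampled by AC⁰ circuits.

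The two extremes are understood. For a single product distribution, Blais, O'Donnell, and Wimmer [BOW10] removed the dependence on $\beta$. They also handled mixtures of a constant number of product distributions, by first learning the mixture. At the other extreme, Feldman and Kothari [FK15] gave a symmetric distribution under which OR needs degree $\Omega(\sqrt n)$. Bogdanov et al. [BDF+22] showed that OR distinguishes two $\Omega(\sqrt n)$-wise indistinguishable sources sampled by small decision trees, so low-degree approximation already fails for some AC⁰ distributions. Recent positive results [CGMV26, FYYZ26] require mixing or local sampling conditions, which mixtures need not satisfy.

Here we determine how far the Dropoff Lemma extends when the variables are independent given a hidden class with $m$ values. Consider constant error and $\beta\le n$.

First, a very small amount of dependence is enough to break the method. We construct an AC⁰ distribution with $O(\log^3\beta)$ components under which an OR needs degree $\Omega(\sqrt\beta/\log^{3.5}\beta)$. Below that degree the sign of the projection is wrong almost half the time. For $\beta=n$ this nearly matches the bound of [FK15] with polylogarithmically many components. Indistinguishable mixtures of i.i.d. sources cannot give such a result, since two distinct ones that agree on $k$ moments have more than $k$ components between them.

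Second, the example is essentially the worst possible. Degree $\sqrt\beta\,\mathrm{polylog}(mn)$ suffices for every AC⁰ function. Thus $\beta$, which is irrelevant for one product distribution, governs mixtures, and its correct exponent is $1/2$. In particular, for polylogarithmic $\beta$, polynomial regression learns AC⁰ in quasi-polynomial time under any unknown mixture of quasi-polynomially many components.

Third, we locate the transition. For $m\le\ln^2\beta$ the worst-case degree is, up to factors polylogarithmic in $n$,

$$\exp\big(\Theta(\Delta(m,\beta))\big),\qquad\text{where}\quad \Delta(m,\beta)=\sqrt{m\ln\Big(2+\frac{\ln^2\beta}{m}\Big)} .$$

After fixing notation we construct the hard mixtures. We then prove a Dropoff Lemma that tolerates a slightly wrong basis, and use it to obtain one upper bound for many components and another for few. We close by comparing the bounds.

## 2 DEFINITIONS AND NOTATION

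Boolean functions map $\{0,1\}^n$ to $\{1,-1\}$, with $n\ge2$. An OR has value 1 when all its variables are 0, and $-1$ otherwise. The number of ones in $x$ is $|x|$. For a distribution $q$ we write $\|g\|_q^2=E_q|g|^2$.

The *$\phi$ basis* of a product distribution with means $\mu_t$ consists of the orthonormal functions
$$\phi_A=\prod_{t\in A}\frac{x_t-\mu_t}{\sqrt{\mu_t(1-\mu_t)}}.$$
The *log-odds* of $x_t$ are $\ln(\mu_t/(1-\mu_t))$.

An *$(m,\beta)$-mixture* is a convex combination of at most $m$ product distributions, all of whose means lie in $[1/\beta,1-1/\beta]$. An *AC⁰ distribution* is the output of an AC⁰ circuit on uniform inputs.

We use three standard tools. The first is Rossman's form of the switching lemma [Ros17]. It follows from [HMS23, Theorem 1.1] by unfolding the circuit into a formula.

**Fact A** *For fixed $d$ there is $B=O(\log^{d-1}(2M))$, $B\ge1$, with the following property. Take a circuit of size $M$ and depth $d$, leave each variable free independently with probability $p$, and fix the others uniformly. The restricted function has decision tree depth at least $s$ with probability at most $(pB)^s$.*

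A *count* is a function $N(x)=\sum_tN_t(x_t)$ with all $N_t\in[0,1]$. If $N$ has mean $\lambda$ under a product distribution, then $Ee^{\theta N}\le\exp(\lambda(e^\theta-1))$. For $z,\lambda>0$ and $\theta=\ln(z^2/\lambda)$, the inequality $\ln y\ge1-1/y$ at $y=z/\sqrt\lambda$ gives
$$\theta z^2-\lambda(e^\theta-1)\ge(z-\sqrt\lambda)^2.\tag{1}$$
This yields the following Chernoff bound.

**Fact B** $\Pr[\,|\sqrt N-\sqrt\lambda|>R\,]\le2e^{-R^2}$.

**Fact C** *Let $Y_0,Y_1\subseteq[0,1]$ be at distance at least $\xi\in(0,1]$, and let $0<\kappa<1/2$. Some polynomial $Q$ of degree $O(\xi^{-1}\ln(1/\kappa))$ maps $[0,1]$ into itself, with $Q(y^2)\le\kappa$ on $Y_0$ and $Q(y^2)\ge1-\kappa$ on $Y_1$.*

To see this, use Jackson's theorem to approximate $\frac18+\frac34\min(1,\mathrm{dist}(|y|,Y_0)/\xi)$ within $\frac18$ on $[-1,1]$ by an even polynomial of degree $O(1/\xi)$. Then compose with the polynomial giving the probability that a majority of $O(\ln(1/\kappa))$ coins of a given bias land heads.

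## 3 HARD MIXTURES

### 3.1 RATIONALE

Call $q$ *$(k,\epsilon)$-hard* for $f$ if both of the following hold.

1. Every polynomial $g$ of degree at most $k$ has $E_q|f-g|\ge1-3\epsilon$.
2. Let $g^*$ be the orthogonal projection of $f$, with respect to $q$, on the polynomials of degree at most $k'$, for any $k'\le k$. Every $g$ with $\|g-g^*\|_q\le\epsilon^2$ has $\Pr_q[\mathrm{sign}(g)\ne f]\ge\frac12-2\epsilon$.

The second property says that the variant of [FJS91] fails even when its estimates are accurate.

We use interpolation to show that a polynomial of small norm is nearly constant on inputs of small weight. Špalek [Spa08] used the perfect squares as nodes for this purpose. A component of mean weight $t$ covers about $\sqrt t$ consecutive weights, so it can supply many nodes at once. Clustering the nodes makes interpolation exponentially ill-conditioned, but we can recover the loss by spreading them faster than the squares.

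### 3.2 FROM NODES TO MIXTURES

A *run* is a set of consecutive positive integers contained in $[t,t+\sqrt t]$, where $t$ is its least element.

**Lemma 1** *Let $n$ and $\epsilon\le1/16$ be powers of two. Let $T\subseteq\{1,\dots,n/2\}$ have $k\ge1$ elements and be a disjoint union of at most $r$ runs. Suppose that every $t\in T$ satisfies*
$$W(t):=\prod_{t'\in T-\{t\}}\Big|1-\frac t{t'}\Big|^{-1}\le\frac{\epsilon^{12}\sqrt t}{300r}.$$
*Then some $(r+2,n/\epsilon^3)$-mixture $q$ is an AC⁰ distribution and is $(k,\epsilon)$-hard for the OR $f$ of all $n$ variables.*

**Proof:** Put $\eta=\epsilon^3$. The least node has $W\ge1$, so it is at least $(300r/\eta^4)^2$. Every component of $q$ is i.i.d.:

- One has mean $\eta/n$ and weight $\frac12+\epsilon$.
- One has mean $1/(\eta n)$ and weight $\frac12-\epsilon-\eta$.
- For each run, with least element $t$, one has mean $t/n$. These have total weight $\eta$, and each has weight at least $\eta/2r$.

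All weights and means can be taken dyadic with $O(\log n)$ bits. Each variable is then a function of $O(\log n)$ uniform bits, so $q$ is an AC⁰ distribution.

Consider the component of a run starting at $t$. The mode of $|x|$ is $t$, and it has probability at least $3/(20\sqrt t)$ by Chebyshev's inequality. Each step along the run divides the probability by at most $(1+1/\sqrt t)^2$. So every weight in the run has probability at least $1/(50\sqrt t)$, and
$$\Pr_q[\,|x|=t\,]\ge\frac{\eta}{100r\sqrt t}\qquad(t\in T).$$

Let $A_0=\{x:|x|=0\}$ and $A_1=\{x:1\le|x|\le\eta^{-2}\}$. The first two components give $q(A_0)\ge\frac12+\epsilon-\eta$ and $q(A_1)\ge\frac12-\epsilon-2\eta$. The remaining inputs have probability at most $3\eta$.

Let $g$ have degree at most $k$. Its average $P(s)$ over the inputs of weight $s$ is a polynomial of degree at most $k$ [MP69]. We have $E|P(|x|)|\le E|g|$ and $|P(0)|\le2E|g|$. For $0\le s\le\eta^{-2}$, Lagrange interpolation on $\{0\}\cup T$ gives
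$$|P(s)-P(0)|\le\sum_{t\in T}\frac stW(t)\,|P(t)-P(0)|\le\frac{s\eta^3}3E\big|P(|x|)-P(0)\big|\le\eta E|g|.\tag{2}$$

For property 1 we may assume $E|g|\le2$. By symmetry of $q$ and (2),
$$E|f-g|\ge q(A_0)|1-P(0)|+q(A_1)|1+P(0)|-2\eta\ge1-2\epsilon-6\eta\ge1-3\epsilon.$$

For property 2, note that $g^*$ is symmetric, $\|g^*\|_q\le1$, and $Eg^*=Ef\ge2\epsilon-2\eta$. Suppose $g^*<\epsilon$ somewhere on $A_1$. By (2), $g^*<\epsilon+2\eta$ throughout $A_0\cup A_1$. Cauchy–Schwarz on the remaining inputs then gives
$$Eg^*\le\epsilon+2\eta+\sqrt{3\eta}<2\epsilon-2\eta,$$
a contradiction. So $g^*\ge\epsilon$ on $A_1$, where $f=-1$. Since $\Pr[|g-g^*|\ge\epsilon]\le\epsilon^2$, the sign of $g$ is wrong with probability at least $q(A_1)-\epsilon^2\ge\frac12-2\epsilon$. □

### 3.3 TWO CHOICES OF NODES

In the next two lemmas $\epsilon$ is fixed and $n$ is a sufficiently large power of two.

**Lemma 2** *The hypotheses of Lemma 1 can be met with $r=O(\log^3n)$ and $k=\Omega(\sqrt n/\log^{3.5}n)$.*

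**Proof:** Put $L=\log_2n$, $r=24L^3+1$, $\Lambda=\lceil(600r/\epsilon^{12})^2\rceil$, and $k=\lfloor\sqrt{n/(16\Lambda L)}\rfloor$. Define
$$w_j=\Lambda(L+\lfloor\log_2j\rfloor),\qquad\tau_j=j^2w_j,\qquad b_j=\lfloor j/(24L^2)\rfloor .$$
Note that $\tau_{2k}\le n/2$.

Cut $\{1,\dots,k\}$ into consecutive blocks, the block starting at $u$ ending at $v=\min(k,u+b_u)$. The starting points grow by a factor of at least $1+1/(24L^2)$, so there are at most $r$ blocks. For $j$ in the block ending at $v$, take the node $t_j=\tau_v-(v-j)$. The nodes increase, each block gives a run, and
$$\tau_j\le t_j\le\tau_{j+b_j}.$$

Fix $j$ and write $b=b_j$. We bound the factors $|1-t_j/t_i|$ from below in three groups, using
$$\prod_{i<j}\Big(\frac{j^2}{i^2}-1\Big)=\frac12\binom{2j}j,\qquad\prod_{i>j}\Big(1-\frac{j^2}{i^2}\Big)=\binom{2j}j^{-1}.$$

For $i<j-b$ the factor is at least $\tau_j/\tau_{i+b}-1$. The product of these is at least
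$$n^{-b}\prod_{i<j}\Big(\frac{\tau_j}{\tau_i}-1\Big)\ge n^{-b}\prod_{i<j}\frac{w_j}{w_i}\Big(\frac{j^2}{i^2}-1\Big)\ge\frac{n^{-b}}2\Big(1+\frac1{2L}\Big)^{\lfloor j/2\rfloor}\binom{2j}j .$$

For $i>j+b$ the factor is at least $1-(j+b)^2/i^2$. The product of these is at least $4^{-b}\binom{2j}j^{-1}$.

At most $2b$ factors remain, each at least $1/n$. Therefore
$$W(t_j)\le2(4n^3)^b\Big(1+\frac1{2L}\Big)^{-\lfloor j/2\rfloor}.$$
If $b=0$ this is at most 2. Otherwise $(4n^3)^b\le2^{j/(6L)}\le(1+\frac1{2L})^{\lfloor j/2\rfloor}$, and it is again at most 2. Since $t_j\ge\Lambda$, the lemma follows. □

The second choice spaces the logarithms of the nodes geometrically. The idea of obtaining root-exponential rates from geometric spacing goes back to Newman [New64].

**Lemma 3** *For $\ln\ln n\le m\le\ln^2n$, the hypotheses of Lemma 1 can be met with $r\le m-2$ and $k=\exp(\Omega(\Delta(m,n)))$.*

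**Proof:** Put
$$r=\lfloor m/10^6\rfloor,\qquad s_0=25\sqrt r,\qquad\Lambda=\ln\frac{\ln n}{2s_0},\qquad A=\max\big(25,\sqrt{r/\Lambda}\big).$$
Then $\Lambda\ge\ln20$ and $s_0\ge25A$. For $0\le l<r$ let
$$s_l=s_0e^{l/A^2},\qquad k_l=\lfloor e^{l/(25A)}\rfloor .$$
Run $l$ consists of the $k_l$ consecutive integers starting at $\lceil e^{s_l}\rceil$.

We have $25l/A\le s_l\le\frac12\ln n$, so $k_l\le e^{s_l/625}$. Hence these are runs below $n/2$, and each $t$ in run $l$ has $s_l\le\ln t\le s_l+e^{-s_l/2}$. Also $s_{l+1}-s_l\ge s_l/A^2\ge625/s_l\ge2e^{-s_l/2}$. So for $t$ in run $l$ and $t'$ in run $i\ne l$,
$$|\ln(t/t')|\ge\tfrac12|s_l-s_i|\ge\gamma|l-i|,\qquad\gamma=\frac{25}{2A}.$$

Let $\psi(y)=-\ln(1-e^{-y})=\sum_{v\ge1}e^{-vy}/v$, a decreasing function. A node $t'$ in another run contributes $\psi(|\ln(t/t')|)$ to $\ln W(t)$, minus $\ln(t/t')$ if $t'<t$. Since $k_i\le2k_le^{0.01\gamma|i-l|}$, the $\psi$ terms total at most
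$$4k_l\sum_{u,v\ge1}\frac{e^{-(v-0.01)\gamma u}}v\le\frac{8k_l}\gamma\le\frac{k_ls_l}4.$$
Each other node of run $l$ contributes at most $2s_l$. Thus
$$\ln W(t)\le2(k_l-1)s_l+\frac{k_ls_l}4-\frac12\sum_{i<l}k_i(s_l-s_i).$$

If $k_l=1$ this is at most $s_l/4$. If $k_l\ge2$ then $l\ge17A$, and for $1\le u\le12A$ we have $k_{l-u}\ge k_l/4$ and $s_l-s_{l-u}\ge s_lu/(2A^2)$. These $u$ sum to at least $70A^2$, so the subtracted term exceeds $4k_ls_l$ and $\ln W(t)\le0$. In both cases $W(t)/\sqrt t\le e^{-s_0/4}$, which is below $\epsilon^{12}/(300r)$ for large $r$.

Finally, $\ln k\ge\ln k_{r-1}=\Omega(\min(r,\sqrt{r\Lambda}))$. Here $\Lambda=\Theta(\ln(2+\ln^2n/m))$ and $\Lambda\le\ln\ln n=O(r)$, so $\ln k=\Omega(\Delta(m,n))$. □

**Theorem 1** *Fix a power of two $\epsilon\le1/16$. For all sufficiently large $\beta$ and all $n\ge\beta$, there are $(m,\beta)$-mixtures on $n$ variables which are AC⁰ distributions and are $(k,\epsilon)$-hard for an OR, in each of these cases:*

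*(a) $m=O(\log^3\beta)$ and $k=\Omega(\sqrt\beta/\log^{3.5}\beta)$;*

*(b) $m$ is any integer with $\ln\ln\beta\le m\le\ln^2\beta$, and $k=\exp(\Omega(\Delta(m,\beta)))$.*

**Proof:** Apply Lemmas 1–3 on $n'$ variables, where $n'$ is the largest power of two not exceeding $\epsilon^3\beta$. In case (b) use $\min(m,\lfloor\ln^2n'\rfloor)$ in place of $m$, which changes $\Delta$ by a constant factor at most. Make the other variables uniform and independent. Averaging a polynomial over them increases neither its degree nor its error. So property 1 is preserved and the projection is unchanged. □

## 4 A ROBUST DROPOFF LEMMA

From now on $f$ is computed by a circuit of size $M$ and fixed depth $d$, and $0<\epsilon<1/2$. We write "polylog" for a quantity bounded by $O(\log^c(Mmn/\epsilon))$, where $c$ depends only on $d$.

Let the components be $q_1,\dots,q_m$. Moving every mean to the nearest point of $[\frac1{2n},1-\frac1{2n}]$ reduces the probability of any input by a factor of at most 2. We may therefore assume $\beta\le2n$.

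The upper bounds rest on three steps.

1. A truncated Fourier expansion stays accurate when all log-odds change slightly.
2. The truncation belonging to $q_j$ is accurate under every component, on the inputs where certain counts look typical of $q_j$.
3. A polynomial of low degree can find such a $j$.

This section proves the first two. Sections 5 and 6 give two ways of doing the third.

### 4.1 TRUNCATING IN THE WRONG BASIS

Let $F$ be the multilinear extension of $f$ to $\mathbf C^n$.

**Lemma 4** *Let $p=1/(18B)$ and let $u\in\{0,1\}^n$ be uniform. Then*
$$E_u\sup_{\|z-u\|_\infty\le p}|F(z)|^2\le2 .$$

**Proof:** Let $S$ contain each index independently with probability $p$. Put $y_t=u_t+(z_t-u_t)/p$ for $t\in S$, and $y_t=u_t$ otherwise. By multilinearity $F(z)=E_SF(y)$.

Let $D$ be the decision tree depth of $f$ with the variables outside $S$ fixed to $u$. Since $|y_t|+|1-y_t|\le3$, induction on the tree gives $|F(y)|\le3^D$. By Jensen's inequality and Fact A, the expectation is at most $E\,9^D\le\sum_{s\ge0}(9pB)^s=2$. □

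The next proof uses a complex version of the two-sample reduction of [BOW10]. Exponential tails for the uniform distribution are due to Tal [Tal17], and noise parameters above 1 are used to transfer them in [CGMV26].

**Lemma 5 (Robust Dropoff Lemma)** *Let $\delta=1/(144B)$. Let $\nu,\nu'$ be product distributions whose log-odds differ by at most $\delta$ in every coordinate. If $f^{\le k}$ is the degree $k$ truncation of $f$ in the $\phi$ basis of $\nu$, then*
$$\|f-f^{\le k}\|_{\nu'}^2\le2\delta^{-2}e^{-\delta k}.$$

**Proof:** Let $\mu,\mu'$ be the mean vectors. For complex $\zeta$ with $|\zeta|=1+\delta$, put
$$H_\zeta(x)=F(\mu+\zeta(x-\mu))=\sum_A\zeta^{|A|}\hat f_A\phi_A(x).$$
We claim $\|H_\zeta\|_{\nu'}^2\le2$. Granting this, Cauchy's formula bounds the $\nu'$-norm of the degree $j$ part of $f$ by $\sqrt2(1+\delta)^{-j}$. Summing over $j>k$ proves the lemma.

For independent complex $Z_t$, the value of $E|F(Z)|^2$ depends only on the numbers $EZ_t$ and $E|Z_t|^2$. Consider one coordinate $Z=\mu+\zeta(x-\mu)$, dropping its index. Put $s=\mu'(1-\mu')$ and $a=(\zeta-1)(\mu'-\mu)/(2s)$. Then
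$$EZ=\mu'+2sa,\qquad E|Z|^2=|\mu'+2sa|^2+(1+\delta)^2s .$$
Since $|\mu'-\mu|\le\delta e^\delta s$, we have $|a|\le1.5\delta$. Define $\rho>0$ by
$$\rho^2=2(1+\delta)^2-1+(8\mu'-4)\,\mathrm{Re}\,a+(8s-4)|a|^2,$$
so that $|\rho-1|\le|\rho^2-1|\le12\delta$.

Let $Y$ equal 1 with probability $\mu'^2$ and 0 with probability $(1-\mu')^2$. With the remaining probability $2s$, let $Y=\frac12+a+\rho(u-\frac12)$ for a uniform bit $u$. Expanding shows that $EY=EZ$ and $E|Y|^2=E|Z|^2$. In the third case $|Y-u|\le7.5\delta\le1/(18B)$.

Replace each $Z_t$ by $Y_t$ and condition on which case occurs in each coordinate. Lemma 4, applied to the restricted circuit, proves the claim. □

### 4.2 ACCURACY UNDER THE OTHER COMPONENTS

**Lemma 6** *There is $\Xi=O(B^4\log^2n)$, $\Xi\ge1$, such that for every $R\ge1$ there exist*

- *polynomials $p_1,\dots,p_m$ of degree at most $\Xi R^2$, with $1+|p_j|\le e^{\Xi R^2}$ on $\{0,1\}^n$, and*
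- *counts $N_{ij}^+,N_{ij}^-$ for $1\le i,j\le m$, each bounded by $\beta\Xi R^2$,*

*with the following property. Define the deviations and scores*
$$a_{ij}^\pm(x)=\Big|\sqrt{N_{ij}^\pm(x)}-\sqrt{E_{q_j}N_{ij}^\pm}\Big|,\qquad\sigma_j(x)=\max_{i,\pm}a_{ij}^\pm(x).$$
*Then for all $i$ and $j$,*
$$E_{q_i}\big[(f-p_j)^2\,\mathbf 1\{\sigma_j\le R\}\big]\le e^{-R^2}.$$

**Proof:** Put $L=2\ln(2n)$, $k=\lceil60LR^2/\delta^2\rceil$, and $h=\lceil C\beta L^2R^2/\delta^4\rceil$ for a large constant $C$. Let $p_j$ be the degree $k$ truncation of $f$ in the basis of $q_j$. It has at most $(2n)^k$ terms, each bounded by $\beta^{k/2}$, so $|p_j|\le(2n)^{2k}$.

Fix $i$ and $j$. Complement variables so that the means $\pi_t$ of $q_j$ are at most $1/2$. Let $c_t$ be the log-odds of $x_t$ under $q_i$ minus those under $q_j$, so $|c_t|\le L$. Let $J=\{t:|c_t|>\delta\}$ if this set has at most $h$ elements. Otherwise let $J$ consist of any $h$ of them. Define
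$$N_{ij}^\pm=\frac1L\sum_{t\in J,\ \pm c_t>0}|c_t|x_t,\qquad\lambda=E_{q_j}[N_{ij}^++N_{ij}^-].$$
The stated bounds on $p_j$ and the counts hold for a suitable $\Xi$.

Let $\nu$ be the product distribution that agrees with $q_j$ on $J$ and with $q_i$ elsewhere. Then
$$\ln\frac{q_i(x)}{\nu(x)}=\sum_{t\in J}\big(c_t(x_t-\pi_t)-K_t\big).$$
Here $K_t=\chi(\theta+c_t)-\chi(\theta)-c_t\chi'(\theta)$, where $\chi(y)=\ln(1+e^y)$ and $\theta$ is the log-odds of $x_t$ under $q_j$. Since $\chi''(\theta+y)\ge e^{-|y|}\pi_t(1-\pi_t)$,
$$K_t\ge\frac{\pi_t}2\big(|c_t|-1+e^{-|c_t|}\big)\ge\frac{\pi_t}2\cdot\frac{c_t^2}{2+|c_t|}\ge\frac{\delta\pi_t|c_t|}6 .$$

If $\sigma_j(x)\le R$, each of the two counts is within $2R\sqrt\lambda+R^2$ of its mean under $q_j$. Hence
$$\ln\frac{q_i(x)}{\nu(x)}\le L\Big(4R\sqrt\lambda+2R^2-\frac{\delta\lambda}6\Big)\le\frac{50LR^2}\delta-\frac{\delta L\lambda}{12}.$$

If $J$ contains every $t$ with $|c_t|>\delta$, then Lemma 5 applies to $q_j$ and $\nu$. The required expectation is at most $e^{50LR^2/\delta}\cdot2\delta^{-2}e^{-\delta k}\le e^{-R^2}$.

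Otherwise $|J|=h$, so $L\lambda\ge h\delta/\beta$. The expectation is then at most
$$4(2n)^{4k}\exp\Big(\frac{50LR^2}\delta-\frac{h\delta^2}{12\beta}\Big),$$
which is at most $e^{-R^2}$ for large $C$. □

By Fact B, for every $R'>0$,
$$\Pr_{q_i}[\sigma_i>R']\le4me^{-R'^2}.\tag{3}$$
So an index of small score almost always exists, and it remains to find one.

## 5 MANY COMPONENTS

### 5.1 OVERVIEW

Testing every count would cost degree polynomial in $m$. We search by subsampling instead, as in [VV86]. A subsampling polynomial takes huge values when it fails, which normally ruins it as an approximation in norm. We avoid this by showing that the vector of counts is almost always near a small set of centers, and choosing subsamples that work for every center. The centers come from exponential tilting, in the spirit of [Eld18].

### 5.2 CENTERS AND SEARCH

**Lemma 7** *Let $N_1,\dots,N_u$ be counts, $u\ge2$, and let $q$ be a product distribution of full support. Let $R^2\ge8\ln(un)$ and let $\ell$ be a positive integer. There is a set of at most $(un)^\ell$ vectors such that, except with probability $e^{-\ell R^2/8}$, the vector $(\sqrt{N_1(x)},\dots,\sqrt{N_u(x)})$ is within $R$ of one of them in every coordinate.*

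**Proof:** A *successor* of a product distribution $\nu$ is obtained as follows. Choose a listed count $N$ with $\lambda=E_\nu N>0$ and an integer $1\le z\le n$, and take $\nu'\propto\nu e^{\theta N}$ with $\theta=\ln(z^2/\lambda)$. This is again a product distribution, and there are at most $un$ choices. Our set consists of the vectors $(\sqrt{E_\nu N_v})_v$ for all $\nu$ reachable from $q$ in fewer than $\ell$ steps.

Suppose $|\sqrt{N(x)}-\sqrt\lambda|>R$. Choose an integer $z\ge1$ between $\sqrt\lambda$ and $\sqrt{N(x)}$ with $|z-\sqrt\lambda|\ge R-1\ge R/2$. Then $\theta N(x)\ge\theta z^2$, so (1) gives
$$\ln\frac{\nu'(x)}{\nu(x)}\ge\theta z^2-\lambda(e^\theta-1)\ge R^2/4 .$$

Thus if $x$ is not covered, some $\nu$ reachable in exactly $\ell$ steps has $\nu(x)\ge e^{\ell R^2/4}q(x)$. For each $\nu$ this event has $q$-probability at most $e^{-\ell R^2/4}$. A union bound finishes the proof. □

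Given thresholds $\theta_0<\dots<\theta_H$, call bits $y_{t,r}$ ($1\le t\le u$, $0\le r<H$) *valid* for $v\in\mathbf R^u$ if $y_{t,r}=1$ whenever $v_t\le\theta_r$, and $y_{t,r}=0$ whenever $v_t>\theta_{r+1}$.

**Lemma 8** *Let $\mathcal A\subset\mathbf R^u$ be finite and nonempty, $2^H>u$, and $K=\lceil\log_2|\mathcal A|\rceil+1$. There are polynomials $G_0,\dots,G_u$ in the bits, each of degree at most $HK+1$ and with absolute coefficients summing to at most $H(u+1)^{HK}$, such that the following holds whenever the bits are valid for some $v\in\mathcal A$.*

*Exactly one $G_t$ is 1 and the others are 0. If $G_0=1$, every coordinate of $v$ exceeds $\theta_0$. If $G_t=1$ with $t\ge1$, then $v_t\le\theta_H$.*

**Proof:** Let $S_0=\{1,\dots,u\}$. Choose $S_{r+1}\subseteq S_r$, of at most half the size, meeting each set $\{t\in S_r:v_t\le\theta_{r+1}\}$, $v\in\mathcal A$, that has more than $K$ elements. A uniformly random subset is too large with probability at most $1/2$ and misses one of these sets with probability at most $1/4$, so the choice is possible. Note that $S_H$ is empty.

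Put $c_r=\sum_{t\in S_r}y_{t,r}$ and $Z(c)=\prod_{s=1}^K(1-c/s)$. Define
$$G_0=\prod_rZ(c_r),\qquad G_t=\sum_{r:\,t\in S_r}y_{t,r}\,Z\Big(\sum_{t'\in S_r,\,t'<t}y_{t',r}\Big)\prod_{r'>r}Z(c_{r'}).$$
The degree and coefficient bounds are immediate.

If every $c_r$ is 0, then $G_0=1$ and the others vanish. Otherwise let $r$ be largest with $c_r>0$. Then $c_r\le K$, since $c_r>K$ would force $c_{r+1}>0$ by validity and the choice of $S_{r+1}$. Thus $Z(c_r)=0$. The only surviving term belongs to the first $t\in S_r$ with $y_{t,r}=1$, and it equals 1. The claims about $v$ follow from validity. □

### 5.3 THE DEGREE BOUND

**Theorem 2** *For every $(m,\beta)$-mixture $q$, some polynomial $g$ of degree $\sqrt{\min(\beta,n)}\cdot\mathrm{polylog}$ satisfies $\|f-g\|_q^2\le\epsilon$.*

**Proof:** Put $H=\lceil\log_2(2m+1)\rceil$ and $\ell=\lceil8+144\,\Xi(H+1)^4\rceil$. Let $R^2\ge8\ln(2m^2n)$, with $R$ to be chosen later. Apply Lemma 6 with radius $R_*=3(H+1)^2R$. Our choice of $\ell$ ensures
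$$\ell R^2/8\ge R^2+2\Xi R_*^2.\tag{4}$$

Apply Lemma 7 to each component and convert the centers to deviations. This gives a set $\mathcal A$ of at most $m(2m^2n)^\ell$ vectors. Under every $q_i$, the vector $a(x)$ of deviations is within $R$ of some $v\in\mathcal A$, except with probability $e^{-\ell R^2/8}$. The bound on $|\mathcal A|$ does not depend on $R$.

We use Lemma 8 at two levels. Let $\Theta_r=2R+3(H+1)Rr$, and write $\sigma_j(v)=\max_{i,\pm}v_{ij}^\pm$. For each $j$ and each $r<H$, apply the lemma to the vectors $(-v_{ij}^\pm)_{i,\pm}$ with thresholds $\theta_s=-\Theta_{r+1}+3Rs$. On valid bits its output $G_0$ is a bit, equal to 1 if $\sigma_j(v)\le\Theta_r$ and to 0 if $\sigma_j(v)>\Theta_{r+1}$. These outputs are therefore valid for $(\sigma_j(v))_j$ with thresholds $\Theta_r$, and we feed them to a second application.

The result is a list of polynomials $G_1,\dots,G_m$ of polylog degree in $2m^2H^2$ bits. On all Boolean inputs $\sum_j|G_j|\le V$, where $V\ge1$ and $\ln V$ is polylog. Neither bound depends on $R$.

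It remains to supply the bits. Consider one belonging to a count $N$, its deviation $a$, and a threshold $\theta_s$. Call it *correct* if it is 1 whenever $a(x)\ge-\theta_s-R$, and 0 whenever $a(x)\le-\theta_s-2R$. Correct bits are valid for any center within $R$ of $a(x)$.

Put $h=\beta\Xi R_*^2$ and $\kappa=e^{-\ell R^2/8}/(2m^2H^2)$. Fact C gives a polynomial $Q$ of degree $O(\sqrt h\ln(1/\kappa))$ such that a random bit with mean $Q(N(x)/h)$ is correct with probability at least $1-\kappa$. Draw all the bits $y$ independently in this way, and define
$$g(x)=E_y\sum_{j=1}^mG_j(y)\,p_j(x).$$
This is a polynomial in $x$, obtained by making each $G_j$ multilinear and substituting the means.

By Jensen's inequality it suffices to bound the mean squared error of the random sum under each $q_i$. Suppose $a(x)$ is within $R$ of a center and all bits are correct. Then either the sum is $p_j(x)$ for some $j$ with $\sigma_j(x)\le\Theta_H+R\le R_*$, or it is 0 and $\sigma_i(x)>R$. By Lemma 6 and (3), these cases contribute at most $5me^{-R^2}$.

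The remaining cases have probability at most $2e^{-\ell R^2/8}$ and squared error at most $V^2e^{2\Xi R_*^2}$. By (4),
$$\|f-g\|_{q_i}^2\le(5m+2V^2)e^{-R^2}.$$
Since $V$ does not depend on $R$, a polylog value of $R$ makes this at most $\epsilon$. The degree of $g$ is then $\sqrt\beta\cdot\mathrm{polylog}$, and we have assumed $\beta\le2n$. □

## 6 FEW COMPONENTS

### 6.1 TESTS ON A FEW INTERVALS

The factor $\sqrt\beta$ arose because each test had to be bounded on the whole range of its count. With few components it need only be bounded near a few points.

**Lemma 9** *Let $u\ge1$, $Z\ge2$, and $z_1,\dots,z_u\in[0,Z]$. Put*
$$I=[-1,1]\cup\{t:\ \big||t|-z_l\big|\le1\text{ for some }l\}.$$
*There is $\Gamma=\exp(O(\Delta(u,Z)))$ such that, for $0<\tau\le1/\Gamma$ and $0<\kappa<1/2$, some polynomial $S$ of degree at most $\Gamma\tau^{-1}\ln(1/\kappa)$ maps $I$ into $[0,1]$ and satisfies*
$$S(t)\ge1-\kappa\ \text{ if }|t|\le\tau,\qquad S(t)\le\kappa\ \text{ if }t\in I,\ |t|\ge2\tau .$$

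**Proof:** Put $z_0=e^{3\sqrt u}$. Discard the $z_l$ not exceeding $z_0$, list the rest in increasing order, and write $s_l=\ln z_l$. Let $n_0=1$ and $U_0=0$, and for $l\ge1$ define
$$U_l=\sum_{i<l}n_i(s_l-s_i),\qquad n_l=\lfloor8U_l/s_l\rfloor+2 .$$
Set $D(t)=\prod_{l\ge0}(1-t^2/z_l^2)^{n_l}$.

Suppose $||t|-z_l|\le1$, where $l\ge0$. Then $|1-t^2/z_i^2|$ is at most 1 for $i>l$, and at most $3/z_l\le e^{-s_l/2}$ for $i=l$. For $i<l$ it is at most $2(z_l/z_i)^2-1\le(z_l/z_i)^4$. So
$$|D(t)|\le\exp(4U_l-n_ls_l/2)\le1/2 .$$
This covers every $t\in I$ with $|t|\ge z_0$. For $|t|\le z_0$, with $C=\sum_ln_l/z_l^2$, we have
$$\max(0,1-Ct^2)\le D(t)\le e^{-Ct^2}.$$

Next we bound the degree. Put $T_l=n_0+\dots+n_l$ and $V_l=1+U_l/s_l$. From $U_l=U_{l-1}+T_{l-1}(s_l-s_{l-1})$ we get
$$V_l\le V_{l-1}+T_{l-1}\ln\frac{s_l}{s_{l-1}},\qquad T_l\le T_{l-1}+8V_l .$$
Hence for any $A>0$,
$$T_l+AV_l\le\Big(1+\frac8A\Big)\Big(1+A\ln\frac{s_l}{s_{l-1}}\Big)(T_{l-1}+AV_{l-1}).$$
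The logarithms sum to at most $\Lambda=\ln(2+\ln^2Z/u)$. Taking $A=\sqrt{u/\Lambda}$ bounds $T=\sum_ln_l$ by $(1+A)e^{9\sqrt{u\Lambda}}=\exp(O(\Delta(u,Z)))$.

Let $\Gamma$ be a large constant times $z_0$ times this bound on $T$. Since $C\le T/400$, we have $8C\tau^2\le1$. The polynomial $v=1-D^2$ maps $I$ into $[0,1]$. It is at most $2C\tau^2$ for $|t|\le\tau$. For $t\in I$ with $|t|\ge2\tau$, it is at least $\min(\frac34,1-e^{-8C\tau^2})\ge4C\tau^2$.

So $\sqrt v$ has a gap of at least $\tau\sqrt C/2\ge\tau/(2z_0)$ between the two cases. Take $S=1-Q(v)$, with $Q$ from Fact C. □

### 6.2 THE DEGREE BOUND

**Theorem 3** *For every $(m,\beta)$-mixture $q$, some polynomial $g$ of degree $\exp(O(\Delta(m,\min(\beta,2n))))\cdot\mathrm{polylog}$ satisfies $\|f-g\|_q^2\le\epsilon$.*

**Proof:** Let $R^2=\ln(20m/\epsilon)$ and apply Lemma 6 with radius $2R$. If $\beta\le4\Xi R^2$, Theorem 2 suffices. So assume otherwise, in which case every count is at most $\beta^2$. Put $W=e^{4\Xi R^2}$ and $\kappa=\epsilon/(20m^2W^2)$. Take $\Gamma$ from Lemma 9 with $u=2m$ and $Z=2\beta$, and set
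$$w=Cm^2\Gamma R\ln(1/\kappa)\ln n$$
for a large constant $C$.

Fix a count $N=N_{ij}^\pm$, and let $\lambda_l=E_{q_l}N$. Let $S$ be given by Lemma 9 for $\tau=R/w$ and the $2m$ points $|\pm\sqrt{\lambda_l}-\sqrt{\lambda_j}|/w$. Define
$$t=\frac{\sqrt N-\sqrt{\lambda_j}}w,\qquad t'=\frac{-\sqrt N-\sqrt{\lambda_j}}w,\qquad b=1-(1-S(t))(1-S(t')).$$
As $b$ is even in $\sqrt N$, it is a polynomial in $N$ of degree at most $\deg S\le\Gamma w\ln(1/\kappa)$.

Let $y$ be a string with one bit for each count. Define $p_y=p_j$ for the first $j$ whose $2m$ bits are all 1, and $p_y=0$ if there is none. Writing $b_e$ for the polynomial belonging to count $e$, set
$$g=\sum_yp_y\prod_eb_e^{y_e}(1-b_e)^{1-y_e}.$$
Its degree is at most $4\Xi R^2+2m^2\Gamma w\ln(1/\kappa)$. This is within the stated bound, because $m=\exp(O(\Delta(m,\beta)))$.

Fix a component $q_l$. Let $\Omega$ be the event that every count has $|\sqrt N-\sqrt{E_{q_l}N}|\le w$. On $\Omega$ both $t$ and $t'$ lie in $I$, and $|t'|\ge|t|$. So each $b$ lies in $[0,1]$. It is at least $1-\kappa$ when the deviation of its count is at most $R$, and at most $2\kappa$ when the deviation is at least $2R$.

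On $\Omega$, then, $g$ is the expectation of $p_y$ over independent bits with means $b_e$. Except with probability $4m^2\kappa$, either $p_y=p_j$ with $\sigma_j\le2R$, or $p_y=0$ and $\sigma_l>R$. By Jensen's inequality, Lemma 6, and (3), the contribution of $\Omega$ to the squared error is at most
$$5me^{-R^2}+4m^2\kappa W^2\le\epsilon/2 .$$

For the complement of $\Omega$, note that $|t|,|t'|\le4n$ always. Since $|S|\le1$ on $[-1,1]$, Chebyshev's growth bound gives $|S(t)|,|S(t')|\le(8n)^{\deg S}$. Therefore
$$(f-g)^2\le W^2\prod_e(|b_e|+|1-b_e|)^2\le\exp\big(O(m^2\Gamma w\ln(1/\kappa)\ln n)\big)\le e^{w^2/2}.$$
By Fact B the complement has probability at most $4m^2e^{-w^2}$, so it contributes at most $\epsilon/2$. □

## 7 COMPARISON OF BOUNDS

Fix the depth, a polynomial size bound, and a small constant error. Let $\beta\le n$ and let $m$ be at most quasi-polynomial. Up to factors polylogarithmic in $n$, Theorems 1–3 give the following worst-case approximating degree.

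| Number of components | Degree |
|---|---|
| $m\le\ln\ln\beta$ | $1$ |
| $\ln\ln\beta\le m\le\ln^2\beta$ | $\exp(\Theta(\Delta(m,\beta)))$ |
| $m\ge\ln^2\beta$ | $\beta^{\Theta(1)}$ |
| $m\ge C\log^3\beta$, for a constant $C$ | $\sqrt\beta$ |

For unrestricted bias, use Theorem 1 with $\beta=n$ and Theorem 3 with $2n$. The worst-case degree is then polylogarithmic exactly when $m=O(\log\log n)$, and is $n^{o(1)}$ exactly when $m=o(\log^2n)$.

Kalai et al. [KKMS08] showed that if every function in a class has a degree $k$ approximation with $L_1$ error $\epsilon$ under $q$, then $L_1$ regression learns the class agnostically, with excess error $O(\epsilon)$, in time $\mathrm{poly}(n^k,1/\epsilon)$. By Theorem 2, applied with $\epsilon^2$, AC⁰ is agnostically learnable under an unknown $(m,\beta)$-mixture in time $n^{\sqrt\beta\cdot\mathrm{polylog}}$. The learner needs only upper bounds on the parameters and never identifies the components.

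Theorem 1 limits polynomial approximation and the projection method. It is not a lower bound against every learner, since a noiseless OR is easy to learn by other means.

## 8 OPEN QUESTIONS

The constants multiplying $\Delta$ in Theorems 1 and 3 are far apart. What is the true constant?

Degree $\beta^{\Omega(1)}$ is forced by $\log^2\beta$ components, but our construction uses $\log^3\beta$ to come within a polylogarithmic factor of $\sqrt\beta$. Is the extra logarithm necessary?

Finally, does an analogue of Theorem 2 hold when the components are high-temperature Ising models, as in [CGMV26]?
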